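# When is the most violated constraint binding? The scope of infeasibility guided algorithms for separable convex resource allocation

Claude

*Autonomous unpublished manuscript*

Infeasibility guided algorithms for resource allocation with nested bounds relax the bounds, solve the relaxation, and fix the most violated bound at equality. We determine the linear constraint systems for which this rule is correct for all bounds and all separable convex costs, where any variable may carry a cost. The answer is a condition on the minimal linear relations among the variables. It covers arbitrary real matrices for continuous variables and unimodular matrices for integer variables. For a budget with upper bounds on subsets of activities, the condition amounts to excluding two 3 × 3 submatrices. If at least three subsets, distinct up to complementation, are bounded on both sides, only nested families pass. We also study arbitrary rules that see the relaxed solution but not the costs. In the same two-sided setting, with costs on the activities, such a rule exists exactly for cross-free families. In a 3-connected unimodular system with at least four bounded variables, all bounded on both sides, such a rule exists only if the most violated bound is already a correct choice.

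*Key words*: resource allocation; constraint relaxation; variable fixing; separable convex optimization; unimodular matrices

## 1. Introduction

Many resource allocation models become easy once their side constraints are removed. The relaxed solution then violates some of those constraints, and it is tempting to declare the worst offender tight and solve again. Wu et al. (2021) proved that this is correct for integer allocation with nested lower and upper bounds, and built their algorithm DCA on it. They left open whether the approach extends to other constraints, naming generalized upper bounds, tree constraints and submodular constraints. In this paper we ask for the exact scope of the approach: *for which constraint systems is the most violated constraint always binding, and where it is not, can any other use of the infeasibility information succeed?*

Let $[n]=\{1,\dots,n\}$, and let $\mathbb D$ be $\mathbb R$ or $\mathbb Z$. We consider the model

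$$
\begin{aligned}
\min_{x\in\mathbb D^n}\quad & f(x):=\sum_{i=1}^n f_i(x_i) &&\text{(1a)}\\
\text{s.t.}\quad & Mx=r, &&\text{(1b)}\\
& x_j\ge a_j\ \ (j\in L),\qquad x_j\le b_j\ \ (j\in U), &&\text{(1c)}
\end{aligned}
$$

where each $f_i$ is convex. The *relaxation* drops (1c). A general linear inequality is modeled by a new variable equal to its left-hand side. For nested bounds these variables are the partial sums. Simple bounds that remain in the relaxation, as they do in DCA, are part of the domain of $f_i$. We call $(M,L,U)$ the *system* and the variables in $L\cup U$ *bounded*. An *instance* supplies $r$, the bounds and the costs. Our question concerns all instances of a given system.

The contributions of the paper are as follows.

1. We give a necessary and sufficient condition on the system for the most violated bound to be binding. Here any variable may carry a cost, and $M$ is assumed unimodular if $\mathbb D=\mathbb Z$. Under the condition, $|L\cup U|+1$ relaxations solve the problem. Without it, the rule fails on a strictly convex quadratic instance (Theorems 1 and 2).
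2. For a budget with upper bounds on a family of subsets, we characterize the admissible families by two forbidden submatrices, for continuous and integer allocations alike (Theorem 3). Generalized upper bounds are admissible. Tree constraints are not, once a member of the family contains two disjoint members.
3. For two-sided bounds on at least three subsets, distinct up to complementation, and costs on the activities, the rule is correct only for nested families. Some rule that ignores the costs is correct exactly for cross-free families (Theorem 4).
4. For 3-connected unimodular systems with at least four bounded variables, all two-sided, no rule that ignores the costs has a larger scope than the most violated rule (Theorem 5). If the system is also internally 4-connected, that scope consists exactly of bounds on the node potentials of a graph (Corollary 2).

Section 2 reviews related work. Section 3 states the algorithm and the main condition, and Section 4 gives the proof. Section 5 treats bounds on subsets of activities, Section 6 treats unimodular systems, and Section 7 concludes.

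## 2. Literature review

Theil and van de Panne (1960) observed that, in a strictly convex quadratic program, at least one constraint violated by the relaxed solution is binding. This does not say which one. For a single budget with bounds on the variables, the pegging method of Bitran and Hax (1981) identifies binding bounds by comparing the total lower and upper violations. The decomposition algorithms of Fujishige (1980) and Groenevelt (1991) extend the idea to submodular constraints. They find a most violated inequality among those of *all* subsets, and they rely on submodularity of the right-hand side. For tree constraints, that inequality need not be one of the listed constraints. The positive half of Theorem 4(b) is a form of their method.

The closest results concern nested bounds. The most violated rule was proved correct by van der Klauw et al. (2017) for continuous variables, and by Wu et al. (2021) for integer variables. Both are sufficiency results for one family of constraints. Federgruen and Groenevelt (1986) gave necessary and sufficient conditions for the greedy procedure. We are not aware of a corresponding characterization for the most violated rule, or of impossibility results for arbitrary fixing rules.

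Our sufficiency proof uses conformal decompositions (Rockafellar 1969), in the manner of the sensitivity analysis of Granot and Veinott (1985) and the proximity analysis of Hochbaum and Shanthikumar (1990). Related monotonicity principles appear in the theory of L-convex functions (Murota 2003) and in the boundary lemma of Tibshirani and Taylor (2011), which rests on diagonal dominance.

Végh (2016) and Cui et al. (2026) identify optimal supports for network flows and for separable quadratic programs, respectively. Their algorithms use the costs directly between relaxations, so they are not rules of the kind studied here.

## 3. The most violated rule

We make the following assumptions.

1. Each $f_i:\mathbb R\to\mathbb R\cup\{+\infty\}$ is closed and convex. Problem (1) has a feasible solution of finite cost, and the sublevel sets of $f$ on $\{x:Mx=r\}$ are bounded.
2. Bounds may be infinite.
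3. If $\mathbb D=\mathbb Z$, the finite bounds are integers and $M$ is rational and unimodular, as defined next.

A *relation* is a nonzero vector in the row space of $M$ whose support is minimal under inclusion. The matrix is *unimodular* if every relation is a multiple of a $\{0,\pm1\}$ vector. Equivalently, the same holds for the vectors of minimal support in $\ker M$. Totally unimodular matrices have this property. For these facts and other matroid terminology, see Oxley (2011).

A bound is *binding* if it holds with equality in some optimal solution of (1). A *fixing rule* receives the system, $r$, the bounds, and an optimal solution $\bar x$ of the relaxation that violates (1c). It returns a violated bound. It does not receive the costs. The rule is *valid* if the returned bound is always binding. The *most violated rule* returns any bound of largest violation, and leads to the following algorithm.

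**Algorithm 1** Relax and fix

1. Solve the relaxation and obtain $\bar x$.
2. If $\bar x$ satisfies (1c), return $\bar x$.
3. Choose a most violated bound. Restrict the domain of the cost of its variable to the value of that bound, and go to Step 1.

For nested bounds, Step 3 splits the relaxation into independent pieces. Solving the pieces separately gives DCA.

In a relation $c$, the *coefficient* of a lower bound on $x_j$ is $c_j$, and the coefficient of an upper bound on $x_j$ is $-c_j$. Our condition is the following.

> **(C)** If bounds on two different variables $x_i,x_k$ have coefficients of opposite signs in a relation $c$, then $|c_i|=|c_k|$ and no third bounded variable lies in the support of $c$.

When $L=U$, this says that every relation contains at most two bounded variables, and that two such variables have coefficients of equal magnitude.

**Theorem 1.** *Algorithm 1 returns an optimal solution on every instance of a system if and only if (C) holds. In that case it solves at most $|L\cup U|+1$ relaxations.*

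**Theorem 2.** *The most violated rule is valid if and only if (C) holds. If (C) fails, there is an instance with costs $\sum_i w_ix_i^2$, $w>0$, whose unique most violated bound is slack in every optimal solution.*

Theorem 1 follows from Theorem 2. Under (C), Step 3 produces another instance of the same system with the same optimal value, and a fixed variable never violates a bound again. If (C) fails, the first iteration can discard all optimal solutions.

### 3.1. Systems that satisfy (C)

Let the variables be the arcs of a directed graph, and let (1b) say that $x_{uw}=p_w-p_u$ for some node potentials $p$. The relations are the signed simple cycles. Suppose that all bounded arcs are incident with one node, called the root. We call this a *potential system*, since (1c) bounds potentials relative to the root. A simple cycle uses at most two arcs at the root, so (C) holds.

Nested bounds give the potential system of a path whose nodes are all joined to its first node. The path may be replaced by any graph. Replacing it by a scenario tree gives multistage stochastic allocation, with bounds on the cumulative allocation along each root path. Algorithm 1 is exact for all these models, although their relaxations are in general harder than simple resource allocation.

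## 4. Proof of Theorem 2

A vector $g$ *conforms* to $d$ if $g_id_i>0$ whenever $g_i\ne0$. Every vector of a subspace is a sum of minimal-support vectors of that subspace that conform to it (Rockafellar 1969). If $d=\hat x-\bar x$, $g$ conforms to $d$, and $|g_i|\le|d_i|$ for all $i$, then convexity of each $f_i$ gives

$$f(\hat x-g)+f(\bar x+g)\le f(\hat x)+f(\bar x).\tag{2}$$

We first prepare the counterexamples. Let $Y\subseteq[n]$. A nonzero vector $\lambda\in\mathbb R^Y$ is a *trace* on $Y$ if, for some $S\subseteq[n]\setminus Y$, the row-space vectors supported in $S\cup Y$ restrict to exactly the multiples of $\lambda$ on $Y$. By duality, this is equivalent to

$$\{x_Y: Mx=0,\ x_S=0\}=\{y:\lambda\cdot y=0\}.\tag{3}$$

The restriction of a relation to a nonempty subset of its support is a trace.

A vector $v\in\mathbb R^Y$ with no zero entries defines the following bounds: $x_j\ge v_j$ if $v_j>0$, and $x_j\le v_j$ if $v_j<0$. We take $r=0$ and make all other bounds infinite.

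**Proposition 1.** *Let $\lambda$ be a trace on $Y$, and suppose that $\lambda_kv_k\,(\lambda\cdot v)<0$. Then there are costs $\sum_iw_ix_i^2$, $w>0$, for which the bound on $x_k$ defined by $v$ is slack in every optimal solution. If $\mathbb D=\mathbb Z$ and $v$ is rational, this holds after multiplying $v$ by any sufficiently divisible positive integer.*

*Proof.* By (3), there is $x^0\in\ker M$ with $x^0_S=0$, with $x^0_j=v_j$ for $j\in Y\setminus\{k\}$, and with $x^0_k=v_k-(\lambda\cdot v)/\lambda_k$. The hypothesis gives $x^0_k/v_k>1$. Thus $x^0$ is feasible and the bound on $x_k$ is slack at $x^0$. In the integer case, scale $v$ and $x^0$ to be integral.

Give weight $\omega$ to the variables in $H=(S\cup Y)\setminus\{k\}$ and weight 1 to the others. Every feasible $x$ has $x_i^2\ge(x_i^0)^2$ for $i\in H$. Every optimal $x$ also satisfies

$$\omega\sum_{i\in H}\big(x_i^2-(x^0_i)^2\big)\le\|x^0\|_2^2 .$$

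The bounds fix the signs on $Y$, so $x_H\to x^0_H$ as $\omega\to\infty$, uniformly over the optimal solutions. Some row-space vector supported in $H\cup\{k\}$ has a nonzero $k$th entry. Hence $x_k\to x^0_k$ as well. □

In these instances the relaxed solution is $\bar x=0$ for every choice of weights, and the violation at $j\in Y$ is $|v_j|$.

*Proof of Theorem 2.* Suppose that (C) holds. Let $\hat x$ be an optimal solution of (1) nearest to $\bar x$ in the $\ell_1$ norm, and put $d=\hat x-\bar x$. Let $T$ be the set of variables having a bound that is violated by $\bar x$ and tight at $\hat x$. For $j\in T$, the violation equals $|d_j|$.

We claim that no nonzero $g\in\ker M$ conforms to $d$ and vanishes on $T$. Suppose that such a $g$ exists. We may take it to have minimal support. Scale it to be small if $\mathbb D=\mathbb R$, and to have entries in $\{0,\pm1\}$ if $\mathbb D=\mathbb Z$. Then $\hat x-g$ lies coordinatewise between $\bar x$ and $\hat x$, so it satisfies every bound that $\bar x$ satisfies. It also satisfies the violated bounds, because those on the support of $g$ are slack at $\hat x$, by at least one unit in the integer case. Since $f(\bar x+g)\ge f(\bar x)$, inequality (2) shows that $\hat x-g$ is optimal. It is nearer to $\bar x$ than $\hat x$ is, a contradiction.

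Now let a most violated bound be on $x_k$, and suppose that $k\notin T$. Its violation is then smaller than $|d_k|$, so

$$|d_j|<|d_k|\qquad\text{for all } j\in T.\tag{4}$$

By the claim and Farkas' lemma, some row-space vector $c$ satisfies

$$c_kd_k<0,\qquad c_id_i\le0\quad\text{for all } i\notin T.$$

By conformal decomposition, we may take $c$ to be a relation. Since $c\cdot d=0$, some $j\in T$ has $c_jd_j>0$.

The violated bound on $x_j$ is a lower bound if $d_j>0$ and an upper bound if $d_j<0$, and likewise for $x_k$. These two bounds therefore have coefficients of opposite signs in $c$. By (C), $|c_j|=|c_k|$, and $c$ vanishes on $T\setminus\{j\}$. Hence

$$0=c\cdot d\le c_jd_j+c_kd_k=|c_k|\,(|d_j|-|d_k|),$$

which contradicts (4). Thus $k\in T$, and the rule is valid.

Conversely, suppose that (C) fails for a relation $c$ and bounds on $x_i$ and $x_k$. By reversing signs of variables, we may treat each bound used below as a lower bound. We may also negate $c$ and interchange $i$ and $k$.

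If $|c_i|\ne|c_k|$, assume $c_i>-c_k>0$ and take $(v_i,v_k)=(1,1+\varepsilon)$. Otherwise a third bounded variable $x_j$ lies in the support. Assume $c_j>0$ and $c_i=-c_k>0$, and take $(v_i,v_j,v_k)=(1,1,1+\varepsilon)$.

In both cases, a small rational $\varepsilon>0$ gives $c_Y\cdot v>0>c_kv_k$, where $Y$ is the chosen pair or triple. The bound on $x_k$ is the unique most violated one. By Proposition 1, there are costs that make it slack in every optimal solution. □

## 5. Bounds on subsets of activities

Let $E$ be a set of activities and $\mathcal F$ a family of distinct nonempty proper subsets of $E$. Write $x(F)=\sum_{e\in F}x_e$, and consider

$$\min\ \sum_{e\in E}f_e(x_e)\qquad\text{s.t.}\qquad x(E)=B,\qquad x(F)\le b_F\quad(F\in\mathcal F).\tag{5}$$

A lower bound on $x(F)$ is an upper bound on $x(E\setminus F)$ with the same violation. The *system of* $\mathcal F$ has the additional variables $y_F=x(F)$. In this section validity refers to instances of (5), in which only the activities carry costs, and $\mathbb D$ may be either $\mathbb R$ or $\mathbb Z$. Unimodularity is not assumed.

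The *incidence matrix* has a row for each member of $\mathcal F$ and a column for each activity. Define

$$N_1=\begin{pmatrix}1&0&0\\1&1&0\\1&0&1\end{pmatrix},\qquad N_2=\begin{pmatrix}0&1&1\\0&1&0\\0&0&1\end{pmatrix}.$$

**Theorem 3.** *The following statements are equivalent.*

*(i) The most violated rule is valid for (5).*

*(ii) The incidence matrix has no submatrix equal to $N_1$ or $N_2$, up to the order of rows and columns.*

*(iii) The system of $\mathcal F$ is unimodular and satisfies (C).*

Thus (ii) makes all of Algorithm 1 exact, even when the sums $x(F)$ also carry convex costs.

Two sets *cross* if their intersection, both differences, and the complement of their union are all nonempty. A family is *cross-free* if no two members cross. It is *laminar* if any two members are nested or disjoint.

**Corollary 1.** *For a laminar family, the most violated rule is valid for (5) if and only if no member contains two disjoint members.*

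Indeed, a laminar family cannot contain $N_1$, and it contains $N_2$ exactly when one member contains two disjoint members. In particular, the rule is valid for generalized upper bounds.

**Theorem 4.** *Let $\mathcal G$ consist of at least three nonempty proper subsets, no two equal or complementary, each carrying a lower and an upper bound.*

*(a) The most violated rule is valid if and only if complementing some members turns $\mathcal G$ into a chain.*

*(b) A valid fixing rule exists if and only if $\mathcal G$ is cross-free.*

Our counterexamples have $B=0$ and costs $\sum_e w_ex_e^2$, so $\bar x=0$. To *pin* some activities is to give them weight $\omega\to\infty$ while the others have weight 1. If some feasible solution vanishes on the pinned activities, then they tend to zero uniformly over the optimal solutions. A translation and sufficiently wide finite bounds turn each example into one with nonnegative, bounded allocations.

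### 5.1. Proof of Theorem 3

Condition (ii) says the following about any three members $K,F,G$.

- **(T1)** If some activity lies in all three, then $F\setminus K$ and $G\setminus K$ are comparable under inclusion.
- **(T2)** If some activity lies in none, then $F\cap K$ and $G\cap K$ are comparable.

The *pattern* of an activity is its membership vector in three given sets. In these terms, if 111 occurs, then at most one of 100, 010, 001 occurs. If 000 occurs, then at most one of 011, 101, 110 occurs.

**Proposition 2.** *If (ii) holds, then the system of $\mathcal F$ satisfies (C).*

*Proof.* A row-space vector has arbitrary entries $c_F$ on the variables $y_F$, and entries $\theta-\sum_{F\ni e}c_F$ on the activities, for some constant $\theta$. Let $c$ be a relation for which both $\mathcal P=\{F:c_F>0\}$ and $\mathcal Q=\{F:c_F<0\}$ are nonempty. Let $Z$ be the set of activities outside its support. For $e\in Z$, put

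$$\pi(e):=\sum_{F\in\mathcal P,\ F\ni e}c_F=\theta+\sum_{F\in\mathcal Q,\ F\ni e}|c_F|.$$

If $\pi$ were constant on $Z$, then $\mathcal P$ alone would give a nonzero row-space vector of smaller support. So the set $R$ of maximizers of $\pi$ is a nonempty proper subset of $Z$. For every $e\in R$ and $e'\in Z\setminus R$, each of $\mathcal P$ and $\mathcal Q$ has a member that contains $e$ and misses $e'$.

Among the members of $\mathcal P\cup\mathcal Q$ that meet $R$ and miss an element of $Z\setminus R$, choose $K$ to minimize $|(K\cap Z)\triangle R|$. By symmetry, assume $K\in\mathcal P$. Put $X=K\cap R$ and $X'=Z\setminus(K\cup R)$. Both sets are nonempty.

Fix $e'\in X'$. The members of $\mathcal Q$ that miss $e'$ cover $X$. By (T2), their intersections with $K$ form a chain, so one of them, $F_{e'}$, contains $X$. All the sets $F_{e'}$ share an element of $K$. By (T1), their parts outside $K$ form a chain. Let $F$ be one whose part outside $K$ is smallest. Then $F$ contains $X$ and is disjoint from $X'$. Consequently,

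$$(F\cap Z)\triangle R\subseteq(K\cap Z)\triangle R.$$

The choice of $K$ forces $F\cap Z=K\cap Z$. The row-space vector with entry $1$ at $K$, entry $-1$ at $F$, zero at all other sets, and $\theta=0$ is then supported in the support of $c$. By minimality, $c$ is a multiple of it. This is (C). □

**Proposition 3.** *If (ii) holds, then the system of $\mathcal F$ is unimodular.*

*Proof.* Append a row of ones to the incidence matrix. Up to sign, the maximal minors of the system matrix are the minors that use this row. It suffices to show that they lie in $\{0,\pm1\}$. Complementing a member changes them only in sign.

Suppose first that no member crosses two others. Then $\mathcal F$ is the union of two cross-free families. Complementing the members that contain a fixed activity makes both families laminar, and they remain laminar when $E$ is added. The incidence matrix of a union of two laminar families is totally unimodular (Schrijver 2003, Chapter 41), which settles this case.

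For the other case we need an observation. If $F$ and $G$ cross and $H$ is a third member, then

$$H\cap(F\cup G)=\emptyset,\quad\text{or}\quad H\cup(F\cap G)=E,\quad\text{or neither 000 nor 111 occurs for }(F,G,H).\tag{6}$$

To see this, suppose that both 000 and 111 occur. The only other patterns are then $\{100,011\}$ or $\{010,101\}$, so $H=G$ or $H=F$, which is impossible. If 000 occurs and 111 does not, then 110 occurs. This excludes 101 and 011, and gives the first alternative. The case with 111 but not 000 is complementary and gives the second.

Now let $F$ cross both $G$ and $H$. By (6), neither 000 nor 111 occurs for $(F,G,H)$. Let $K$ be a fourth member, and suppose that $K\cap(F\cup G)=\emptyset$. Then $K\subseteq H$. Applying (6) to $(F,H,K)$ shows that $K$ contains $E\setminus(F\cup H)$. This is a nonempty subset of $G$, a contradiction. Complementing all sets excludes $K\cup(F\cap G)=E$ in the same way.

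Thus neither 000 nor 111 occurs for $(F,G,K)$, and by symmetry the same holds for $(F,H,K)$. An activity in $F$ therefore lies in at most one of $G,H,K$, and an activity outside $F$ lies in at least two. Since $F$ crosses $G$ and $H$, the patterns 100, 010, 011 and 101 all occur for $(G,H,K)$. Hence 111 and 000 do not. It follows that every activity lies in exactly two of $F,G,H,K$, which determines $K$.

So $|\mathcal F|\le4$, and a minor that uses four members and the row of ones is zero. Any other nonzero minor is, up to sign, the normalized volume of a simplex with vertices in $\{0,1\}^t$, where $t\le3$. This volume is 1 except for the tetrahedra $\{000,011,101,110\}$ and $\{111,100,010,001\}$. Both are excluded by (ii). □

*Proof of Theorem 3.* Propositions 2 and 3 show that (ii) implies (iii), and Theorem 2 shows that (iii) implies (i).

Suppose that $N_2$ occurs, with rows $K,F,G$ and columns $0,1,2$. Impose $x(F)\le-2$, $x(G)\le-2$ and $x(K)\le-3$, and pin all other activities. The vector $(x_0,x_1,x_2)=(4,-2,-2)$ is feasible. Every optimal solution has $x(K)\le-4+o(1)$. Thus the unique most violated bound is slack. The case of $N_1$ reduces to this one by complementing the sets and negating $x$. □

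### 5.2. Proof of Theorem 4

*Necessity in (b).* Let $F$ and $G$ cross, and let $H$ be a third member. Choose one activity from each of the four regions determined by $F$ and $G$.

On these four activities, $H$ may coincide with one of $\emptyset$, $E$, $F$, $G$, $E\setminus F$, $E\setminus G$. It differs from that set somewhere, so in this case we replace one representative and $H$ contains an odd number of the four. After complementing sets and numbering the four activities, the three sets restrict to one of

$$\{1,2\},\ \{2,3\},\ \{1,2,3\}\qquad\text{or}\qquad\{1,2\},\ \{2,3\},\ \{1,3\}.$$

Pin all activities other than these four. Activity 4 lies in none of the sets and absorbs the budget.

In the first case, impose the lower bounds $2,2,3$. Pinning activities 1 and 3 makes the first two bounds slack. Pinning activity 2 instead makes the third bound slack.

In the second case, impose the lower bounds $1,1,1$. Pinning activity 3 makes the bound on $\{1,2\}$ slack, and the other two bounds are symmetric.

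In either case, a fixing rule receives the same input in all the instances, and each possible answer is wrong in one of them.

*Sufficiency in (b).* The argument is that of Fujishige (1980) and Groenevelt (1991), stated on a tree. A cross-free family can be represented by a tree with the activities placed at its nodes, so that the edges induce exactly the splits $(F,E\setminus F)$ for $F\in\mathcal G$ (Edmonds and Giles 1977).

For adjacent nodes $u,w$, let $F_{uw}$ be the set of activities on the side of $u$. Write its upper bound as $b_{uw}$, and put $v_{uw}=\bar x(F_{uw})-b_{uw}$. Choose a node set $X$ that maximizes

$$v(X)=\sum_{u\in X,\ w\notin X}v_{uw},$$

where the sum is over adjacent pairs. One side of a violated edge has positive value, so some arc $(u,w)$ leaving $X$ has $v_{uw}>0$. The rule returns the bound of this arc.

Let $\hat x$ be an optimal solution nearest to $\bar x$, and put $d=\bar x-\hat x$. For a node set $X'$, let $d(X')$ be the sum of $d_e$ over the activities placed in $X'$. Since $d(E)=0$,

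$$d(X')=\sum_{u\in X',\ w\notin X'}d(F_{uw})\ge v(X').$$

Equality holds exactly when all arcs leaving $X'$ are tight at $\hat x$.

No path of slack arcs leads from an activity $e$ with $d_e>0$ to an activity $e'$ with $d_{e'}<0$. Otherwise, moving a small amount from $e'$ to $e$, or one unit in the integer case, would give a nearer optimal solution by (2).

Let $R$ be the set of nodes reachable by slack arcs from activities with $d_e>0$. All arcs leaving $R$ are tight, and $R$ maximizes $d(\cdot)$. Therefore

$$v(R)=d(R)\ge d(X)\ge v(X)\ge v(R).$$

Hence all arcs leaving $X$ are tight, and the rule is valid.

*Part (a).* Apply Theorem 3 to the members of $\mathcal G$ together with their complements. Each of $N_1$ and $N_2$ splits three activities in three different ways. A chain splits them in at most two ways, so the rule is valid for chains.

Conversely, suppose that the rule is valid. By (b), $\mathcal G$ is cross-free, and we make it laminar by complementing. No member contains two disjoint members, since that would give $N_2$. Thus $\mathcal G$ is a union of chains on disjoint sets of activities. Three pairwise disjoint members also give $N_2$ after one of them is complemented, so there are at most two chains. Complementing the members of one chain joins it to the other. □

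## 6. Arbitrary rules for unimodular systems

We return to (1), where every variable may carry a cost. Let $\xi_i$ be the $i$th coordinate function on $\ker M$. The relations are the minimal linear dependencies among $\xi_1,\dots,\xi_n$. For $S\subseteq[n]$, write $\langle S\rangle$ for the span of $\{\xi_i:i\in S\}$.

The system is *3-connected* if, for $t=1,2$, no partition $(S_1,S_2)$ of $[n]$ satisfies

$$|S_1|,|S_2|\ge t\qquad\text{and}\qquad\dim(\langle S_1\rangle\cap\langle S_2\rangle)<t.$$

This is the usual 3-connectivity of the column matroid of $M$.

**Theorem 5.** *Let the system be unimodular and 3-connected, with $L=U$ and $|L|\ge4$. The following statements are equivalent.*

*(i) A valid fixing rule exists.*

*(ii) The most violated rule is valid.*

*(iii) No relation contains three bounded variables.*

The connectivity assumption cannot be dropped. A single budget with two-sided bounds on all variables violates (iii), yet it admits the pegging rule of Bitran and Hax (1981).

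We first prove two propositions under the hypotheses of the theorem. In both, $\xi_1,\xi_2,\xi_3$ are linearly independent and lie in a common relation. Identify $Q=\langle\{1,2,3\}\rangle$ with $\mathbb R^3$ through this basis. A nonzero $\lambda$ is a trace on $\{1,2,3\}$ exactly when $\langle S\rangle\cap Q=\mathbb R\lambda$ for some set $S$ of other variables. After reversing signs of variables, $\mathbf 1=(1,1,1)$ is a trace.

**Proposition 4.** *There is a trace $\mu$ with $\mu_1\neq0$ and $\mu_2\ne\mu_3$. The same holds after any permutation of $1,2,3$.*

*Proof.* Put $z=\xi_2+\xi_3$, and consider the matroid of the vectors $\xi_i$ modulo $z$. In this matroid, 2 and 3 are nonzero and parallel. Since $\mathbf 1$ is a trace, $\xi_1$ is spanned by other vectors. It is also nonzero, so its connected component $S_1$ has at least two elements.

If $2\notin S_1$, then $S_1$ and its complement both have at least two elements, and their spans meet within $\mathbb Rz$. This contradicts 3-connectivity. Hence, modulo $z$, there is a circuit $\{1,2\}\cup S$, and it does not contain 3.

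Modulo $z$, the space $\langle S\rangle$ meets $Q$ in the line spanned by $\xi_1+\alpha\xi_2$, for some $\alpha\ne0$. The set $S$ is independent modulo $z$, so $z\notin\langle S\rangle$. Thus $\langle S\rangle\cap Q$ is a line, spanned by some $\mu=\xi_1+\alpha\xi_2+\beta z$. This trace has $\mu_1=1$ and $\mu_2-\mu_3=\alpha$. □

**Proposition 5.** *Some trace has two equal nonzero entries and is not a multiple of $\mathbf 1$.*

*Proof.* Call $H\subseteq[n]\setminus\{1,2,3\}$ a *frame* if $H\cup\{1,2,3\}$ is a basis of $\langle[n]\rangle$. Given a frame $H$, the *label* of a variable $i\notin\{1,2,3\}$ is the $Q$-component of $\xi_i$ in $Q\oplus\langle H\rangle$.

A nonzero label is a trace, by taking $S=H\cup\{i\}$. Conversely, every trace is a multiple of a label. To see this, take a minimal set $S$ for the trace, choose $i\in S$, and extend $S\setminus\{i\}$ to a frame.

The frames are the bases of a matroid, so any two are joined by single exchanges. When $i$ replaces $h$, every label changes by a multiple of the old label of $i$. The new label of $h$ is a nonzero multiple of that old label.

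Suppose that the proposition is false, and consider a frame in which $\pm\mathbf 1$ is a label. By unimodularity, the coordinates of the vectors $\xi_i$ in any basis chosen from among them form a totally unimodular matrix. No label can therefore have entries of opposite signs. Together with our supposition, this shows that every label in this frame is $\pm\mathbf 1$ or has at most one nonzero entry.

Now perform an exchange. If the entering variable has label $\pm\mathbf 1$, then the leaving variable receives such a label. Otherwise, an existing label $\pm\mathbf 1$ changes in at most one entry. It keeps two equal nonzero entries, so by our supposition it remains $\pm\mathbf 1$.

By induction, every frame has a label $\pm\mathbf 1$. Every trace is then a multiple of $\mathbf 1$ or of a unit vector, which contradicts Proposition 4. □

*Proof of Theorem 5.* By unimodularity, (iii) implies (C), and so implies (ii). Clearly (ii) implies (i). Suppose now that a relation contains three bounded variables, numbered $1,2,3$.

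We first arrange that they are independent. If they are dependent, they form the entire support of the relation and span a plane $\Pi$. Let 4 be another bounded variable. No two of the vectors are parallel, by 3-connectivity. A unimodular system has no four pairwise nonparallel vectors in a plane, so $\xi_4\notin\Pi$.

By connectivity, some relation contains both 1 and 4. Among its variables outside $\{1,2,3,4\}$, choose a minimal set $S$ with $\xi_4\in\Pi+\langle S\rangle$. Then $S$ is independent modulo $\Pi$, and

$$\xi_4=z+\sum_{s\in S}\alpha_s\xi_s,\qquad z\in\Pi,\quad\alpha_s\ne0.$$

Here $z\ne0$, because $S\cup\{4\}$ is a proper subset of the support of a relation. The vector $z$ is parallel to at most one of $\xi_1,\xi_2,\xi_3$. After renumbering, it is a combination of $\xi_1$ and $\xi_2$ with nonzero coefficients. Thus the independent variables $1,2,4$ lie in a common relation.

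We may therefore assume that $1,2,3$ are independent. By Proposition 5, after a permutation there is a trace $\lambda=(\sigma,1,1)$ with $\sigma\ne1$. By Proposition 4, there is a trace $\mu$ with $\mu_1=1$ and $\mu_2\ne\mu_3$. Put

$$v=\Big(t,\ 1,\ -1-\tfrac{1+\sigma}{2}\,t\Big),$$

where $t\ne0$ is small and rational, and its sign is opposite to that of $\mu_2-\mu_3$. Then $\mu_1v_1(\mu\cdot v)<0$. Moreover,

$$\mathbf 1\cdot v=\tfrac{1-\sigma}{2}\,t=-\lambda\cdot v,\qquad v_2>0>v_3 .$$

Hence one of $\mathbf 1$ and $\lambda$ satisfies the hypothesis of Proposition 1 for $k=2$, and the other satisfies it for $k=3$. The trace $\mu$ satisfies it for $k=1$.

In the integer case, scale $v$ once for all three applications. We obtain three instances with the same bounds and the same relaxed solution $\bar x=0$. Each of the three finite bounds is slack in all optimal solutions of one of these instances. No fixing rule is valid. □

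A 3-connected system is *internally 4-connected* if no partition has $|S_1|,|S_2|\ge4$ and $\dim(\langle S_1\rangle\cap\langle S_2\rangle)\le2$.

**Corollary 2.** *If the system in Theorem 5 is internally 4-connected, then a valid fixing rule exists if and only if it is a potential system, up to a translation of the variables.*

*Proof.* Sufficiency was shown in Section 3.1. For necessity we use a theorem of Seymour (1986): if three elements of an internally 4-connected binary matroid lie in no common circuit, then either they form a cocircuit, or the matroid is graphic and they are edges with a common end.

Apply this to the matroid of the vectors $\xi_i$, using Theorem 5(iii). Among four bounded variables, two triples cannot both be cocircuits, since their symmetric difference would contain a cocircuit of size at most two. The matroid is therefore graphic. Its graph is simple and is unique by 3-connectivity.

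By internal 4-connectivity, every cocircuit of size three is the set of edges at a vertex. Thus any three bounded edges have a common end. Since the graph is simple, all bounded edges share that end. Finally, a unimodular representation is determined by its matroid up to the signs of the variables. Hence $\ker M$ is the space of potential differences of an orientation of the graph. □

## 7. Conclusions and future work

We characterized the constraint systems in which the most violated bound is binding for all bounds and all separable convex costs. Among two-sided bounds on three or more subsets of activities, the nested model is the only case, up to complementation. The rule does extend in another direction: from partial sums on a path to node potentials on any graph. In 3-connected unimodular systems with at least four bounded variables, all two-sided, no other fixing rule goes further.

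Two questions remain. The first is to classify the systems that admit some valid fixing rule when the system is not 3-connected or the bounds are one-sided. There the pegging rule and the most violated rule can interact. The second is the complexity of testing (C) for a general rational matrix. For bounds on subsets of activities, Theorem 3 already gives a polynomial test.
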